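# Decompositions That Make the Newton–Kurchatov Method Faster than Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Newton–Kurchatov method differentiates one part of an equation and applies divided differences to the other. We ask whether the choice of the two parts can make it faster than Newton's method. We work in $\mathbb R^d$, with symmetric divided differences and data that are analytic near a simple solution. For $d\ge3$, a decomposition of R-order greater than two exists whenever the normalized second derivative is not of the degenerate form $\ell(v)v+q(v)p$. It is built from the first two derivatives at the solution, and the guaranteed gain decreases with $d$. For $d=2$ we give a necessary and sufficient condition. For $d=1$ and a nonzero second derivative, the order is two for almost all starting points, and the best decomposition halves Newton's error constant.

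**Keywords:** Newton–Kurchatov method; decomposition of operator; divided differences; order of convergence; asymptotic error constant; nilpotent polynomial map

---

## 1. Introduction

Newton's method is the usual benchmark for solving nonlinear equations [1]. Replacing a derivative by a divided difference is normally seen as a concession, made when the derivative is not available. We show that the replacement can also raise the order of convergence.

Consider the equation

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

where $F,G:D\subset\mathbb R^d\to\mathbb R^d$, and the Newton–Kurchatov method

$$x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad A_n=F'(x_n)+G(2x_n-x_{n-1};x_{n-1}). \tag{2}$$

The divided difference $G(x;y)$ is a matrix with $G(x;y)(x-y)=G(x)-G(y)$. The case $G=0$ is Newton's method, and $F=0$ is Kurchatov's [2].

Semilocal convergence of (2) is studied in [3,4], and local convergence in [5–8], where the highest order obtained is two. These works take the decomposition as given and estimate the effect of the divided difference in norm, so that it can only appear as a loss.

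The example of Argyros, Shakhno and Yarmola [4] suggests another view. Their $G$ is a polynomial on $D$, so Newton's method also applies, with error constant $0.85$. In their tables, however, the ratio of a step to the square of the preceding step falls to about $0.71$. This leads to our question: *for a fixed $H$, how much faster than Newton's method can (2) be made by the choice of decomposition?* To our knowledge it has not been studied. The closest idea is the lifted Newton method of Albersmeyer and Diehl [9], where auxiliary variables change the constant of quadratic convergence.

Throughout, $H$ is real analytic near a solution $x^*$, and $J=H'(x^*)$ is invertible. A decomposition includes the choice of divided difference. We call it *regular* if $G$ is analytic near $x^*$, and $G(x;y)=G(y;x)$ is analytic near $(x^*,x^*)$. Away from $x^*$, $G$ may be nondifferentiable. One example is the mean-value difference

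$$G(x;y)=\int_0^1G'(y+t(x-y))\,dt. \tag{3}$$

Another is given by the midpoint product rule of algorithmic differentiation [10]. For a quadratic form $q$ and a linear form $\ell$ it reads

$$(q\ell)(x+s;x-s)=\tfrac12\big(q(x+s)+q(x-s)\big)\ell+\ell(x)q'(x)=(q\ell)'(x)+q(s)\ell. \tag{4}$$

Denote

$$Q(v,w)=\tfrac12J^{-1}H''(x^*)(v,w),\qquad Q(v)=Q(v,v).$$

For a regular decomposition, $G(x+s;x-s)$ is even in $s$ and equals $G'(x)$ at $s=0$. Hence

$$J^{-1}\big(G(x+s;x-s)-G'(x)\big)=M(s)+O\big(\|x-x^*\|\|s\|^2+\|s\|^4\big), \tag{5}$$

where $M$ is a matrix of quadratic forms. Every such matrix occurs. Indeed, write $JM(s)v=\sum_kq_k(s)\ell_k(v)z_k$ with $z_k\in\mathbb R^d$, and take $G=\sum_kq_k\ell_kz_k$ with rule (4). We call this a *cubic decomposition*. For it, (5) holds without remainder.

We use the maximum norm and write $e_n=x_n-x^*$. The R-order is *at least* $\rho$ if $\|e_n\|=O(\theta^{\rho^n})$ for some $\theta\in(0,1)$. We say that it is *exactly two* if $2^{-n}\log\|e_n\|$ has a finite negative limit. A map is *nilpotent* if one of its iterates is identically zero. A basis $w_1,\dots,w_d$ is *zero-diagonal* for $Q$ if, for every $i$, the $i$-th coordinate of $Q(w_i)$ in this basis is zero.

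## 2. Local Analysis

We may assume $x^*=0$ and $J=I$. Set $\nu(u,v)=\max\{\|u\|^2,\|v\|\}$ and $\nu_n=\nu(e_{n-1},e_n)$.

For a regular decomposition, $e_{n+1}=f(e_{n-1},e_n)$ with $f$ holomorphic near $0\in\mathbb C^{2d}$. By (5), the matrix in (2) is $A=H'(v)+E$ with $E=M(u)+O(\nu^{3/2})$. Since $A=I+O(\nu)$ and $f=A^{-1}(H'(v)v-H(v)+Ev)$, we get

$$f(u,v)=Q(v)+M(u)v+O(\nu^{3/2}\|v\|). \tag{6}$$

Error equations of this kind are standard for Kurchatov's method; see [11].

For a sufficiently large $C\ge1$, depending on the decomposition, the polydisc $\Omega=\{C\nu<1/2\}$ is invariant, and on it

$$\nu_{n+1}\le C\nu_n\|e_n\|\le C\nu_n^2,\qquad C\nu_n\le2^{-2^n}. \tag{7}$$

A *starting pair* is a real pair $(e_{-1},e_0)\in\Omega$. The leading part of the iteration is

$$T(u,v)=\big(v,\;Q(v)+M(u)v\big).$$

**Theorem 1.** *Let the decomposition be regular.*

- *If $T$ is nilpotent, there is $\rho>2$ such that the R-order is at least $\rho$ for every starting pair.*
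- *Otherwise, the R-order is exactly two for almost every starting pair.*

The second part uses a Green function, a tool from complex dynamics [12,13].

**Proof.** Let $\delta_t(u,v)=(tu,t^2v)$, $B=\{\nu\le1\}\subset\mathbb C^{2d}$ and $\Psi(u,v)=(v,f(u,v))$. Then $T\delta_t=\delta_{t^2}T$. By (6), for each fixed $n$,

$$\Psi^n(\delta_tz)=\delta_{t^{2^n}}\big(T^nz+O(t)\big),\qquad z\in B. \tag{8}$$

If $T^m=0$, this gives $\nu_{n+m}=O(\nu_n^{2^m+1/2})$. The first claim follows with $\rho=(2^m+1/2)^{1/m}$.

Let $T$ not be nilpotent, and write $T^n=(h_{n-1},h_n)$. Each $h_n$ is a nonzero polynomial map of degree at most $2^{n+1}$. We first bound $\mu_n=\max_B\|h_n\|$ from below.

The Zariski closures $V_n$ of $T^n(\mathbb C^{2d})$ decrease, so $V_m=V_{m+1}$ for some $m$. By Chevalley's theorem, $T^{m+1}(\mathbb C^{2d})$ contains a nonempty Zariski-open subset of $V_m$. The preimage of this subset under $T^m$ is nonempty and open. It is covered by the closed sets $\{z:T^mz\in T^{m+1}(\delta_kB)\}$, $k\ge1$, and by Baire's theorem one of them has an interior point. Applying $\delta_{k^{-2}}$, we find a closed ball $B'$ with $T^m(B')\subset T^{m+1}(B)$.

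Choose $\Lambda\ge1$ so that the dilation of $B'$ by $\Lambda$ about its center contains $B$. Bernstein's growth inequality, applied on complex lines through that center, gives

$$\mu_{n+1}\ge\max_{B'}\|h_n\|\ge\Lambda^{-2^{n+1}}\mu_n,\qquad n\ge m.$$

So $2^{-n}\log\mu_n$ is bounded below.

Fix $r>0$ with $\delta_rB\subset\Omega$. By (8) and Cauchy's estimate in $t$, we have $\max_{\delta_rB}\|e_n\|\ge r^{2^{n+1}}\mu_n$. The functions $g_n=2^{-n}\log(C\nu_n)$ are plurisubharmonic on $\Omega$. By (7) they decrease to a negative function $g$. For large $c$, the nested compact sets $\delta_rB\cap\{g_n\ge-c\}$ are all nonempty. Hence $g$ is plurisubharmonic and finite at some point.

A subharmonic function on a disc that is not identically $-\infty$ is finite almost everywhere on a diameter [14]. Applying this to one coordinate after another and using Fubini's theorem, we see that $g$ is finite at almost every real point of $\Omega$. At such a point, (7) gives

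$$2g_{n+1}-g_n-2^{-n}\log C\le2^{-n}\log\|e_n\|\le g_n,$$

and both sides tend to $g$. □

We call a regular decomposition *superquadratic* if $T$ is nilpotent. For Newton's method $M=0$, so its order is exactly two for almost every start unless $Q$ is nilpotent.

A matrix with zero diagonal is the sum of two strictly triangular matrices. We split $Q$ in the same way and let the divided difference cancel one part.

**Theorem 2.** *Let $d\ge2$, and let $Q$ have a zero-diagonal basis. Then there is a superquadratic cubic decomposition. For every starting pair, its R-order is at least the positive root $\rho_d>2$ of*

$$\rho^{2d-1}=\rho^{2d-2}+\dots+\rho+3. \tag{9}$$

For example, $\rho_2\approx2.130$ and $\rho_3\approx2.031$.

**Proof.** In the given basis, every monomial of $Q_i$ contains some $v_j$ with $j\ne i$. Hence

$$Q(v)=L(v)v+U(v)v,$$

where $L(v)$ is strictly lower triangular, $U(v)$ is strictly upper triangular, and both are linear in $v$. Take the cubic decomposition with

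$$M(u)v=-L(v)U(u)u. \tag{10}$$

Put $L_n=L(e_n)$, $U_n=U(e_n)$ and $c_n=e_n-U_{n-1}e_{n-1}$. Then (6) becomes

$$c_{n+1}=L_nc_n+r_n,\qquad e_{n+1}=U_ne_n+c_{n+1},\qquad r_n=O(\nu_n^{3/2}\|e_n\|).$$

A product of $d$ strictly lower, or $d$ strictly upper, triangular matrices is zero. So, for $n\ge2d-2$,

$$e_{n+1}=\sum_{i,k=0}^{d-1}U_n\cdots U_{n-i+1}\,L_{n-i}\cdots L_{n-i-k+1}\,r_{n-i-k}.$$

The same calculation with $r_n=0$ shows that $T$ is nilpotent.

The term $i=k=d-1$ involves only the first component of $r_{n-2d+2}$. The first row of $M$ is zero, so the first row of $A_n$ is that of $H'(x_n)$. The first component of $r_n$ is therefore $O(\|e_n\|^3+\|e_n\|\|e_{n+1}\|)=O(\nu_{n+1}^{3/2})$. Consequently,

$$\|e_{n+1}\|\le C_1\sum_{j=0}^{2d-3}\|e_n\|\cdots\|e_{n-j}\|\,\nu_{n-j}^{3/2}. \tag{11}$$

Let $\rho=\rho_d$. At $2$ the right side of (9) exceeds the left, so $\rho>2$. Choose $\varepsilon\in(0,1)$ with $2dC_1\varepsilon^{3/2}\le1$. Since $e_n\to0$, we can choose $\theta<1$ so that $\|e_k\|\le\varepsilon\theta^{\rho^k}$ for $2d-1$ consecutive indices, ending with some large $n$.

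Then $\nu_{n-j}\le\varepsilon\theta^{2\rho^{n-j-1}}$, and the $j$-th term of the sum in (11) is at most $\varepsilon^{5/2}\theta^{\sigma_j}$, where

$$\sigma_j=\rho^n+\dots+\rho^{n-j}+3\rho^{n-j-1}.$$

The numbers $\sigma_j$ decrease with $j$, and $\sigma_{2d-3}=\rho^{n+1}$ by (9). So $\|e_{n+1}\|\le\varepsilon\theta^{\rho^{n+1}}$, and induction completes the proof. □

A real matrix is similar to one with zero diagonal exactly when its trace vanishes [15]. For quadratic maps in three or more variables, only a small explicit family has to be excluded.

**Theorem 3.** *Let $d\ge3$. Assume that $Q$ is not of the form*

$$Q(v)=\ell(v)v+q(v)p \tag{12}$$

*with a linear form $\ell$, a quadratic form $q$ and a vector $p$. Then $Q$ has a zero-diagonal basis. Hence some cubic decomposition has R-order at least $\rho_d>2$ for every starting pair.*

**Proof.** We use three observations.

First, suppose that $p\ne0$ and $p\wedge v\wedge Q(v)\equiv0$. Taking $p$ as the last basis vector, we get $v_iQ_j=v_jQ_i$ for $i,j<d$, which implies (12). In particular, under our assumption, $\Pi_w=\operatorname{span}(w,Q(w))$ is a plane for all $w$ in a dense open set.

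Second, a map of the form (12) cannot satisfy the condition

$$w,\ Q(w),\ Q(w,Q(w))\ \text{ are independent for some }w, \tag{13}$$

because all three vectors lie in $\operatorname{span}(w,p)$.

Third, let a linear form $\lambda$ and a vector $z$ satisfy $\lambda(z)=1$ and $\lambda(Q(z))=0$. Define a quadratic map of $\ker\lambda$ into itself by

$$P(v)=Q(v)-\lambda(Q(v))z. \tag{14}$$

A zero-diagonal basis for $P$, together with $z$, is zero-diagonal for $Q$.

*Step 1: for $d=3$, condition (13) holds.* Suppose that it fails, and let $n(w)=w\times Q(w)$. Along a trajectory of $\dot w=Q(w)$ with $n\ne0$, the vector $\dot n=2w\times Q(w,Q(w))$ is parallel to $n$. So $\Pi_w$ is locally constant along the trajectory. The quadratic form $\langle n(w),Q(\cdot)\rangle$ then vanishes on infinitely many lines of $\Pi_w$. Hence $Q(\Pi_w)\subset\Pi_w$.

Divide $n$ by the greatest common divisor of its components. The resulting polynomial vector $m$ vanishes on only finitely many lines through $0$. The divisor is nonzero at $w$, so $m(v)\perp\Pi_w$ for all $v\in\Pi_w$. Thus two distinct planes $\Pi_w$ meet in a zero line of $m$.

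There are infinitely many of these planes, so infinitely many contain the same vector $p\ne0$. The polynomial $\det(p,v,Q(v))$ vanishes on each of them, and hence identically. By the first observation, this contradicts our assumption.

*Step 2: the basis for $d=3$.* Take $w$ from (13) and $\lambda$ with $\ker\lambda=\Pi_w$. The form $\lambda\circ Q$ vanishes at $w$ and is nondegenerate on $\Pi_w$. So there are coordinates in which $w=(1,0,0)$, $\lambda=v_3$ and $Q_3=v_1v_2-kv_3^2$.

We may use $z=(\sigma,\tau,1)$ in (14) whenever $\sigma\tau=k$. Write $P_i(x,y)=a_ix^2+b_ixy+c_iy^2$ for $i=1,2$. The numbers $a_i,c_i$ do not depend on $\sigma,\tau$, and $a_2\ne0$. Also

$$X:=a_1+b_2=X_0-\tau,\qquad Y:=b_1+c_2=Y_0-\sigma,$$

with constants $X_0,Y_0$. Expansion gives $\det(v,P(P(v)))=\det(v,P(v))K(v)$, where

$$K=(a_1X+a_2c_2)x^2+(XY-a_2c_1)xy+(c_2Y+a_1c_1)y^2 \tag{15}$$

is the second dynatomic polynomial of $P$. As a quotient of two determinants, $K$ does not depend on the basis. Let $\Delta$ be its discriminant.

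If $K(v)=0$ and $\det(v,P(v))\ne0$, then $v,P(v)$ is a zero-diagonal basis for $P$. If $\Delta>0$ and no such $v$ exists, use the two zero lines of $K$ as axes. In these new coordinates $a_2=c_1=0$, $a_1X=c_2Y=0$ and $XY\ne0$. So $a_1=c_2=0$, and the axes are zero-diagonal. Thus $\Delta>0$ always suffices.

In the original coordinates there are five cases.

- If $X_0\ne0$, take $\tau=k/\sigma$ and $|\sigma|$ large. Then $\Delta=X_0^2\sigma^2+O(|\sigma|)>0$.
- If $X_0=0$ and $c_2\ne0$, the same choice gives $\Delta=4a_2c_2^2\sigma+O(1)$. This is positive for one sign of $\sigma$.
- If $X_0=c_2=a_1=0$, the coordinate basis is zero-diagonal.
- If $X_0=c_2=k=0$, take $\tau=0$. Then $K(w)=0$ and $\det(w,P(w))=a_2\ne0$.
- If $X_0=c_2=0$ and $a_1k\ne0$, then $\Delta=(k-Y_0\tau-a_2c_1)^2+4a_1^2c_1\tau$. This is positive for small $\tau\ne0$ with $c_1\tau\ge0$.

*Step 3: induction for $d\ge4$.* Planes through $0$ that meet pairwise in lines either share a line or lie in a three-dimensional space. For the planes $\Pi_w$, the first alternative would give (12). The second is impossible because they cover a dense set. Hence there are $w,z$ such that $w,z,Q(w),Q(z)$ are independent.

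Modulo $\operatorname{span}(w,z)$, the polynomial $Q(w+tz)\wedge Q(w+tz,z)$ has the nonzero coefficient $Q(w)\wedge Q(z)$ at $t$. Replacing $w$ by $w+tz$ for a suitable small $t$, we may assume in addition that

$$Q(w,z)\notin S:=\operatorname{span}(w,z,Q(w)).$$

Choose $\alpha$ with $Q(w,Q(w))-\alpha Q(w,z)\notin S$. Then choose $\lambda$ with

$$\lambda(w)=\lambda(Q(z))=0,\qquad\lambda(z)=1,\qquad\lambda(Q(w))=\alpha.$$

For the map (14) we have $P(w)=Q(w)-\alpha z$, and $P(w,P(w))$ equals $Q(w,Q(w))-\alpha Q(w,z)$ modulo $z$. So $P$ satisfies (13) and is not of the form (12). The induction hypothesis applies to $P$. □

In the plane, the condition of Theorem 2 is also necessary.

**Theorem 4.** *Let $d=2$.*

- *A superquadratic decomposition exists if and only if $Q$ has a zero-diagonal basis.*
- *One with the mean-value difference (3) exists if and only if $Q$ is nilpotent or $Q(v)=(\alpha v_1v_2,\beta v_1^2)$ in some basis.*

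**Proof.** Sufficiency in the first claim is Theorem 2. For necessity, let $T$ be nilpotent. We use two standard facts. A nilpotent polynomial map has zero Jacobian determinant, and two binary quadratic forms with zero Jacobian are linearly dependent.

For each $v$, the two components of $u\mapsto M(u)v$ are therefore dependent. Their $2\times3$ coefficient matrices form a linear space of matrices of rank at most one. Such a space has a common column space or a common row space. So either all $M(u)v$ are multiples of one vector $w\ne0$, or $M(u)=q(u)N$ with $q\ne0$ and $N$ invertible.

In the second case, the surjection $(u,v)\mapsto(v,q(u))$ onto $\mathbb C^3$ carries $T$ to the map $(v,t)\mapsto(Q(v)+tNv,\,q(v))$, which must also be nilpotent. But the coefficient of $t$ in its Jacobian determinant is $-2q(v)\det N\ne0$. So the first case holds. With $w$ as the first basis vector,

$$M(u)v=\big(m_1(u)v_1+m_2(u)v_2\big)w.$$

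Suppose that $Q_2=0$. On multiples of $w$, the map $T$ acts as $(u,v)\mapsto(v,av^2+bu^2v)$. Its Jacobian must vanish, so $b=0$, and nilpotency then gives $a=0$. Thus $Q(w)=0$, the basis is zero-diagonal, and $Q\circ Q=0$.

Now let $Q_2\ne0$. The hypersurface $v_2=Q_2(u)$ is invariant under $T$. In the coordinates $(u_1,u_2,v_1)$, the restriction of $T$ has Jacobian

$$\pm\big(v_1\{Q_2,m_1\}+Q_2\{Q_2,m_2\}\big),$$

where braces denote the Jacobian in $u$. Hence $m_1$ and $m_2$ are multiples of $Q_2$. That is, $M(u)v=-Q_2(u)\ell(v)w$ for a linear form $\ell$.

On the hypersurface, $T(u,v)=(v,\tilde Q(v))$ with $\tilde Q(v)=Q(v)-v_2\ell(v)w$. Every $v\in\mathbb C^2$ occurs there, so $\tilde Q$ is nilpotent. Therefore $\tilde Q=Q_2\,p$ for a real vector $p$ with $p_2=1$ and $Q_2(p)=0$. In the basis $w,p$ we have $Q(v)=(v_2\ell(v),Q_2(v))$, so this basis is zero-diagonal.

For the difference (3), $M(u)v=\frac16G'''(0)(u,u,v)$. The possible $M$ are thus exactly the Jacobian matrices of homogeneous cubic maps. If $Q$ is not nilpotent, then $Q_2$ and $\ell$ above are nonzero. The row $Q_2(u)\ell$ is a gradient only when $Q_2$ is a multiple of $\ell^2$. Then $\ell(p)=0$, which gives the stated form.

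Conversely, for that form, (10) with the basis in reverse order gives the Jacobian matrix $M(u)v=(-\alpha\beta u_1^2v_1,0)$. For nilpotent $Q$, take $G=0$. □

A zero-diagonal basis forces $\Delta\ge0$ in (15), while $\Delta>0$ gives such a basis. So the order can be raised for all $Q$ near $(v_2^2,v_1^2)$, and for no $Q$ near $(v_1^2,v_2^2)$.

**Theorem 5.** *Let $d=1$, let the decomposition be regular, and let*

$$a=\frac{H''(x^*)}{2H'(x^*)}\ne0,\qquad b=\frac{G'''(x^*)}{6H'(x^*)},\qquad\gamma_n=\frac{e_{n+1}}{e_n^2}.$$

*Then the R-order is exactly two for almost every starting pair. Moreover:*

- *If $b\ge-a^2/4$, then for almost every starting pair*
$$\gamma_n\to\frac a2\Big(1+\sqrt{1+4b/a^2}\Big). \tag{16}$$
- *If $b<-a^2/4$ and the sequence does not terminate, then $\gamma_n$ does not converge, and $\limsup|\gamma_n|\ge\sqrt{-b}>|a|/2$. If also $\vartheta=\arccos\big(a/(2\sqrt{-b})\big)$ is an irrational multiple of $\pi$, then $\{\gamma_n\}$ is dense in $\mathbb R$.*

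**Proof.** As in the proof of Theorem 4, $T$ is not nilpotent, so Theorem 1 gives the order. By (6), $f(u,v)=v(\alpha v+\beta u^2)$, where $\alpha,\beta$ are holomorphic, real at real points, and equal to $a,b$ at the origin. Their values along the sequence satisfy $|\alpha_n-a|+|\beta_n-b|=O(\nu_n^{1/2})$, and

$$\gamma_n=\alpha_n+\beta_n/\gamma_{n-1}. \tag{17}$$

Let $b=0$. Where the order is exactly two, $2^{-n}\log|\gamma_{n-1}|\to0$. Then $\beta_n/\gamma_{n-1}\to0$ by (7), which proves (16).

Let $b\ne0$, with $\Omega$ so small that $\beta\ne0$ on it. Define

$$y_{-1}=e_{-1}^2,\qquad y_0=e_0,\qquad y_{n+1}=\alpha_ny_n+\beta_ny_{n-1}.$$

Then $\gamma_n=y_{n+1}/y_n$. The vectors $\zeta_n=(y_n,y_{n-1})^T$ satisfy $\zeta_{n+1}=N_n\zeta_n$, where

$$N_n=\begin{pmatrix}\alpha_n&\beta_n\\1&0\end{pmatrix}\to N=\begin{pmatrix}a&b\\1&0\end{pmatrix}.$$

By (7), the invertible matrices $N^{-n-1}N_nN^n$ equal $I+O(\varepsilon^n)$ for every $\varepsilon>0$, uniformly on $\Omega$. Hence $N^{-n}\zeta_n$ converges at the same rate to a vector $\omega$. This vector is holomorphic in the starting pair, and nonzero when $e_0\ne0$. Thus

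$$\zeta_n=N^n\omega+O(\varepsilon^n)\quad\text{for every }\varepsilon>0.$$

At the origin, $\partial\omega/\partial e_0=(1,0)^T$, which is not an eigenvector of $N$. So $\omega$ is not an eigenvector for almost every starting pair. If $b\ge-a^2/4$, it follows that $y_{n+1}/y_n$ tends to the eigenvalue of largest modulus. This is (16).

If $b<-a^2/4$, then $y_n=c(-b)^{n/2}(\sin(n\vartheta+\varphi)+o(1))$ with $c\ne0$. Therefore

$$\limsup|\gamma_n|\ge\limsup|y_n|^{1/n}=\sqrt{-b}.$$

By (17), a limit of $\gamma_n$ would be a real root of $\gamma^2=a\gamma+b$, and there is none. If $\vartheta/\pi$ is irrational, every number $\sqrt{-b}\,\sin(\psi+\vartheta)/\sin\psi$ with $0<\psi<\pi$ is a limit point of $\gamma_n$. These numbers fill $\mathbb R$. □

**Remark 1.** *The results compare with earlier work as follows.*

1. For $d\ge3$, almost every quadratic map is neither nilpotent nor of the form (12). For such $Q$, Newton's method has order exactly two from almost every start, while (2) can be given a higher order from every starting pair.
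2. The matrix $M$ is additive in $G$. So whenever a superquadratic decomposition exists, any regular decomposition becomes superquadratic after a cubic polynomial is moved from $F$ to $G$. A part that is nondifferentiable away from $x^*$ can stay in $G$.
3. In [8] (Corollary 3.3), the order is taken to be at most two, and an estimate $\|e_{n+1}\|\le C\|e_n\|^2$ is deduced. Theorems 3 and 5 show that both statements can fail. The R-order is still at least two, by (7).

The construction uses $H'(x^*)$ and $H''(x^*)$, so it shows what a decomposition can achieve and is not a ready algorithm. We do not claim that $\rho_d$ is optimal. For $d\ge3$, we have not determined which maps (12) admit a superquadratic decomposition, or which equations admit one with the difference (3).

## 3. Numerical Results

We first return to the example of [4]:

$$F(x)=e^{x-0.5}+x^3-1.3,\qquad G(x)=0.2x|x^2-2|,\qquad x^*=0.5.$$

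Here $a=0.85$ and $b=-0.1$. The steps in Table 1 of [4], used in place of the errors, give the quotients $0.74045$ and $0.71495$. This agrees with (17), since $0.85-0.1/0.74045\approx0.71495$. Table 1 lists the limits (16) for several decompositions of the same $H$. Theorem 5 shows that the last one is optimal.

**Table 1.** Error constants for the equation of [4].

| Part treated by divided differences | $b$ | Error constant |
|---|---|---|
| $H$ (Kurchatov's method) | $0.4833$ | $1.2398$ |
| $0$ (Newton's method) | $0$ | $0.8500$ |
| $G$ (as in [4]) | $-0.1$ | $0.7089$ |
| $G-0.16125x^3$ | $-0.180625$ | $0.4250$ |

For particular systems, the gain can be much larger than Theorem 2 guarantees. Let

$$H(x,y)=(x+y^2+x^2y,\;y+x^2),\qquad G(x,y)=(-x^2y,\;0),$$

and use (4) with $q=x^2$ and $\ell=y$. The solution is $0$, and $Q=(y^2,x^2)$. So Newton's method satisfies $\|e_{n+1}\|/\|e_n\|^2\to1$ from every nearby nonzero point.

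In (2), the matrix $A_n$ is $H'(x_n,y_n)$ with $(x_n-x_{n-1})^2$ subtracted from its upper right entry. The second row of (2) gives $H_2(x_n,y_n)=(x_n-x_{n-1})^2$ for $n\ge1$. Since $H_1=x+yH_2$, the first row becomes

$$x_{n+1}+\big(H_2(x_n,y_n)-(x_n-x_{n-1})^2\big)(y_{n+1}-y_n)=0.$$

Hence $x_2=x_3=0$, and then $y_3=0$. The method reaches the solution in three steps whenever $A_0,A_1,A_2$ are invertible. Table 2 shows one run.

**Table 2.** Errors $\|e_n\|$ when both initial points are $(0,0.5)$.

| $n$ | Newton | Newton–Kurchatov |
|---|---|---|
| 1 | $2.500\times10^{-1}$ | $2.500\times10^{-1}$ |
| 2 | $6.452\times10^{-2}$ | $6.250\times10^{-2}$ |
| 3 | $4.160\times10^{-3}$ | $0$ |
| 4 | $1.731\times10^{-5}$ | $0$ |
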